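# On the space complexity of finite-state universal compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory a compressor needs to compete with the best $k$-state source for its input, when that source is small enough to fit in memory. A compressor has redundancy $R$ if it stores every binary string $S$ of length $m$ in at most $mF_k(S)+R$ expected bits, where $mF_k(S)$ is the minimum self-information of $S$ with respect to a $k$-state source. Compressing blocks separately gives redundancy $O(mk\log M/M)$ with one pass and $M$ bits of memory. We prove that every lossless compressor that makes $p$ passes with $M\ge\log m$ bits, even a randomized one, has redundancy $\Omega(mk\log k/(pM))$. This holds when $m\le 2^{k^{1/3}}$ and $pM$ is at least $k\log k\log m$, at most polynomial in $k$ and at most a small constant fraction of $m$. In this range, blocks are therefore optimal to within a constant factor for any constant number of passes. The proof rests on a memory-sample lower bound that loses only a factor of $p$ for $p$ passes. That bound also shows that learning an $N$-bit parity from at most $2^{N/16}$ samples requires $pM\in\Omega(N^2)$.

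## 1 Introduction

A compressor that reads its input sequentially must decide what to remember before it knows what will be useful. The usual remedy is to cut the input into blocks that fit in memory and model each block from scratch. This seems wasteful, because we pay for a model once per block. If one small model suits the whole input, and memory has room for it many times over, we might expect a cleverer algorithm to find that model and keep it. In this paper we prove that, for finite-state models and a wide range of parameters, no algorithm has less than a constant fraction of the redundancy of blocks, even with randomness and a constant number of passes.

In 1978 Ziv and Lempel [20] proposed judging a compressor against the best finite-state machine for each individual input. We use the probabilistic form of their benchmark, studied by Weinberger, Merhav and Feder [19]. In 2006 Gagie [3] asked how much memory one-pass compressors need to compete with multi-pass ones. For $\ell$th-order Markov models over an alphabet of size $n$, he showed that $O(n^{\ell+\epsilon}\log n)$ bits suffice and $o(n^\ell\log n)$ bits do not. Gagie and Manzini [6] sharpened these bounds. Gagie [4, 5] later proved tradeoffs between passes, memory and redundancy for algorithms that must do well for all orders at once, and asked whether extra passes can improve on blocks. All these lower bounds choose a model larger than the product of the memory and the passes, so they say nothing once the model fits. More recently, Srinivas, Woodruff, Xu and Zhou [18] and Peng and Rubinstein [15] found the tradeoff between memory and regret for prediction with arbitrary experts. Their upper bounds need more rounds than there are experts per bit of memory, and there are exponentially many finite-state sources. Their lower bounds choose the experts' losses freely, which we cannot do.

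We write $F_k(S)$ for the $k$-state empirical entropy of a binary string $S$, which we discuss in Section 2; $\log$ means $\log_2$. A compressor's *redundancy* is the maximum, over strings $S$ of length $m$, of its expected output length minus $mF_k(S)$. In Section 3 we prove that $p$ passes and $M\ge\log m$ bits of memory force redundancy

$$\Omega\!\left(\frac{mk\log k}{pM}\right),$$

provided $m\le 2^{k^{1/3}}$ and $k\log k\log m\le pM\le\min(k^{O(1)},cm)$ for a small constant $c$. For constant $p$, blocks match this bound. For example, suppose $k=\sqrt m$. With unlimited passes, $O(\sqrt m\log m)$ bits of memory are enough for redundancy $O(\sqrt m\log m)$. With $p$ passes, that redundancy requires $pM\in\Omega(m)$, so a one-pass compressor may as well store its whole input. Our lower bound assumes decoding never fails, and we do not know whether it is tight when $p$ grows.

The proof builds on memory-sample lower bounds for learning. Raz [16] showed that learning an $N$-bit parity in one pass takes $\Omega(N^2)$ bits of memory or exponentially many samples, and this was extended to other nearly orthogonal classes [1, 8, 17] and to noisy samples [7]. Garg, Raz and Tal [9] proved a weaker bound for two passes, and Lyu, Tal, Wu and Yang [14] proved the quadratic bound for any constant number of passes. We give a short argument that handles $p$ passes at the cost of a factor of $p$. For parities it gives $pM\in\Omega(N^2)$ with up to $2^{N/16}$ samples. We know of no earlier bound of this kind for polynomially many passes.

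## 2 Finite-state empirical entropy

A *$k$-state source* has at most $k$ states, a start state, a distribution on $\{0,1\}$ for each state, and a table giving the next state for each state and bit. It repeatedly emits a bit from its current state's distribution and moves as the table directs. The self-information of $S$ is $\log(1/P)$, where $P$ is the probability that the source's output begins with $S$. We define $|S|F_k(S)$ to be the minimum of this quantity over all $k$-state sources.

A binary $\ell$th-order Markov process is a $2^\ell$-state source whose table is known in advance. General sources can be far more concise. Consider

$$S=011\;101\;000\;110,$$

in which each group of three bits has even parity. A source can track its position in the group and the parity so far with five states. It spends two bits per group, so $F_5(S)\le 2/3$, whereas $F_1(S)=1$. For groups of $\ell+1$ bits, $2\ell+1$ states capture a dependence that spans $\ell$ bits of context.

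If the table is known, then adaptive arithmetic coding achieves redundancy $O(k\log m)$ in one pass with $O(k\log m)$ bits of memory. If it is unknown and $k\le m$, then we can achieve the same bounds by spending one pass on each possible table. Thus, what we are measuring is the cost of finding the table with few passes.

We will build sources from *layered automata*. Such an automaton reads a word of $L$ bits, has a separate set of states for each position, and accepts or rejects on reading the last bit. Its *width* is the largest number of states for a position. Suppose it accepts at least one word. In each state, give each bit a probability proportional to the number of accepted completions beginning with that bit, and return to the start state after $L$ bits. The resulting source emits independent, uniformly distributed accepted words. Its number of states is at most $L$ times the width.

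## 3 Upper and lower bounds on redundancy

A *$p$-pass compressor with $M$ bits of memory* has at most $2^M$ states. It reads a read-only input from left to right $p$ times and appends bits to a write-only output. It must give distinct outputs for distinct inputs of length $m$. For the lower bound, we let its transitions depend arbitrarily on $k$, $m$, the pass and the position. A randomized compressor is any distribution over such compressors, so random bits are free and are known to the decoder.

The upper bound combines two standard ideas, blocks (see, e.g., [4]) and enumerative coding [2]. The algorithm takes exponential time.

**Theorem 1.** *For $k\ge2$ and $k\log k\le M\le m$, there is a deterministic one-pass compressor that uses $O(M)$ bits of memory and has redundancy $O(mk\log M/M)$.*

*Proof.* Read $S$ in blocks of $M$ bits, the last possibly shorter. Given a table and a start state, define a string's *type* to be the $2k$ counts of how often each bit is emitted in each state. For each block, find by exhaustive search the table and start state for which the fewest strings share the block's type. Print the table, the start state and the type, in $O(k\log M)$ bits, and then the block's rank among those strings. Since $k\log M\in O(M)$, both encoding and decoding take $O(M)$ bits of memory.

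Consider the best source for $S$, started in the state it has reached at the beginning of some block. It gives equal probability to all strings of that block's type, so the logarithm of their number is at most the block's self-information. Hence the ranks take at most $mF_k(S)$ bits altogether, plus one bit per block. There are at most $2m/M$ blocks. □

For the lower bound we choose a source secretly from a large family. We first show that a machine with too little memory cannot make any outcome much more likely than it would be on uniformly random input. We then build a suitable family of $k$-state sources.

Let $Z$ be a finite set of *words*. A *density* is a nonnegative function on $Z$ with average 1. For $0<\beta\le1$ and $\eta>0$, a *$(\beta,\eta)$-family* consists of a density $f_x$ for each *secret* $x$ in a finite set $X$, such that

$$f_x\le2^\beta\qquad\text{and}\qquad \operatorname{Cov}(f_x,f_y)\le\eta\quad\text{for }x\ne y .$$

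Throughout, $\Pr$, $\mathrm E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to independent uniform words $z_1,z_2,\ldots$, while $\Pr_x$ refers to independent words drawn with probabilities $f_x(z)/|Z|$. Since $0\le f_x\le2$, we have $\operatorname{Var}(f_x)\le1$. Fix such a family, a positive integer $T$, and reals $K\ge1$ and $q\ge2$ with

$$Tq^2\,2^{\beta q}\,\eta\le1 .\tag{1}$$

A *scanner* is a deterministic machine that starts in a fixed state $u_0$ and reads at most $T$ words, once. It may have any finite number of states and a different transition function at each step. Let $u_i$ be its state after $i$ words. We define truncated likelihood ratios by setting $r_0(u_0,x)=1$ and, for each $v$ with $\Pr[u_i=v]>0$,

$$r_i'(v,x)=\mathrm E\bigl[\,r_{i-1}(u_{i-1},x)\,f_x(z_i)\bigm| u_i=v\,\bigr],\qquad
B_i(v)=\{x: r_i'(v,x)>K\},$$

$$r_i(v,x)=\begin{cases}0&\text{if }x\in B_i(v),\\ r_i'(v,x)&\text{otherwise.}\end{cases}$$

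Notice that $r_i\le K$ and $r_i'\le2K$. We say the scanner *exposes* $x$ at step $i$ if $x\in B_i(u_i)$. Since $z_i$ is independent of the earlier words, induction on $i$ gives

$$\Pr\nolimits_x[u_i=v\text{ and }x\text{ is not exposed before step }i]=r_i'(v,x)\Pr[u_i=v]\le2K\Pr[u_i=v],\tag{2}$$

$$\Pr\nolimits_x[u_i=v\text{ and }x\text{ is not exposed in steps }1,\ldots,i]=r_i(v,x)\Pr[u_i=v]\le K\Pr[u_i=v].\tag{3}$$

Our first lemma says that only extremely unlikely states expose many secrets. Truncating runs and tracking a high moment are Raz's ideas [17], and letting the moment grow as $1/\beta$ follows Garg, Kothari, Liu and Raz [7]. Unlike them, we measure everything against uniform input and bound the number of exposed secrets. That number is so small that one threshold $K$ will serve for every pass.

**Lemma 1.** *If $|B_t(v)|\ge K/\eta$, then $\Pr[u_t=v]\le3(2/K)^q$.*

*Proof.* Let $B=B_t(v)$, let

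$$\rho_i(u)=1+\frac1{|B|}\sum_{x\in B}r_i(u,x),$$

and define $\rho_i'$ from $r_i'$ in the same way. Then $\rho_0(u_0)=2$, $1\le\rho_i\le\rho_i'$ and $\rho_t'(v)>K$.

Fix $i$ and a possible value $u$ of $u_{i-1}$, and put

$$\lambda_x=\frac{r_{i-1}(u,x)}{|B|\,\rho_{i-1}(u)},\qquad \phi_u=1+\sum_{x\in B}\lambda_x(f_x-1).$$

The weights $\lambda_x$ are nonnegative and sum to at most 1, so $\phi_u$ is a density bounded by $2^\beta$. Each weight is at most $K/|B|\le\eta$, so

$$\operatorname{Var}(\phi_u)\le\sum_x\lambda_x^2+\eta\sum_{x\ne y}\lambda_x\lambda_y\le2\eta .$$

By Taylor's theorem, $y^q\le1+q(y-1)+\frac12q^22^{\beta q}(y-1)^2$ for $0\le y\le2^\beta$. With (1), this gives $\mathrm E[\phi_u^q]\le1+1/T$.

We have $\rho_{i-1}(u)\phi_u(z)=1+\frac1{|B|}\sum_{x\in B}r_{i-1}(u,x)f_x(z)$, so

$$\rho_i'(u_i)=\mathrm E\bigl[\,\rho_{i-1}(u_{i-1})\,\phi_{u_{i-1}}(z_i)\bigm|u_i\,\bigr].$$

By Jensen's inequality and the independence of $z_i$ and $u_{i-1}$,

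$$\mathrm E[\rho_i(u_i)^q]\le\mathrm E[\rho_i'(u_i)^q]\le(1+1/T)\,\mathrm E[\rho_{i-1}(u_{i-1})^q].$$

Therefore $K^q\Pr[u_t=v]\le\mathrm E[\rho_t'(u_t)^q]\le(1+1/T)^T2^q\le3\cdot2^q$. □

Now consider a deterministic machine that has at most $2^M$ states and reads $z_1,\ldots,z_T$ in order $p$ times. Its transition function may depend on the pass and the position. The first pass begins in a fixed start state, and each later pass begins in the state in which the previous one ended.

**Theorem 2.** *Consider a $(\beta,\eta)$-family, parameters $T$, $K\ge1$ and $q\ge2$ satisfying (1), and a $p$-pass machine with $M$ bits of memory. For each secret $x$, let $G_x$ be an event determined by the machine's final state. Then*

$$\frac1{|X|}\sum_{x}\Pr\nolimits_x[G_x]\;\le\;\frac K{|X|}\sum_x\Pr[G_x]\;+\;2pT^2K^3\left(\frac{K}{\eta|X|}+3\cdot2^{2pM}\left(\frac2K\right)^{q}\right).$$

*Proof.* Let $U^j_t$ be the $j$-tuple of the machine's states after $t$ words in passes $1,\ldots,j$. For any $j$-tuple $\mathbf a$ of states, let $\mathcal S(j,t,\mathbf a)$ be the scanner that starts in $\mathbf a$ and applies the transitions of those $j$ passes side by side to $z_{t+1},\ldots,z_T$.

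Given the secret $x$ and the words, call a triple $(j,t,t')$ with $1\le j\le p$ and $0\le t<t'\le T$ *bad* if $\mathcal S(j,t,U^j_t)$ exposes $x$ on reading $z_{t'}$. Order the triples by $j$, then by $t'$, then by $t$. There are at most $pT^2$ of them.

First consider runs with no bad triple. Let $a_1$ be the start state. The passes end in states $a_2,\ldots,a_{p+1}$ if and only if the words take $\mathcal S(p,0,(a_1,\ldots,a_p))$ to $(a_2,\ldots,a_{p+1})$. Applying (3) to this scanner, and summing over the sequences whose final state is in $G_x$, we obtain

$$\Pr\nolimits_x[G_x\text{ and no triple is bad}]\le K\Pr[G_x].\tag{4}$$

Next, fix $(j,t,t')$; we will bound the probability that it is the first bad triple. Let $\mathbf a,\mathbf b,\mathbf c$ be $j$-tuples with $a_1$ the start state. By induction on the passes, $(U^j_0,U^j_t,U^j_{t'})=(\mathbf a,\mathbf b,\mathbf c)$ if and only if

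1. $z_1,\ldots,z_t$ take $\mathcal S(j,0,\mathbf a)$ to $\mathbf b$;
2. $z_{t+1},\ldots,z_{t'}$ take $\mathcal S(j,t,\mathbf b)$ to $\mathbf c$;
3. $z_{t'+1},\ldots,z_T$ take $\mathcal S(j-1,t',(c_1,\ldots,c_{j-1}))$ to $(a_2,\ldots,a_j)$.

The third condition is vacuous when $j=1$. The three conditions involve disjoint sets of words, which are independent under both $\Pr$ and $\Pr_x$.

If $(j,t,t')$ is the first bad triple, then the first scanner does not expose $x$ on its words, because $t<t'$. Neither does the third, because it involves only $j-1$ passes. The second exposes $x$ for the first time on reading $z_{t'}$. Let $B(\mathbf b,\mathbf c)$ be the set of secrets that the second scanner exposes when $z_{t'}$ leaves it in state $\mathbf c$. Apply (3) to the first and third scanners and (2) to the second. The $\Pr_x$-probability that $(j,t,t')$ is the first bad triple and the tuples are $\mathbf a,\mathbf b,\mathbf c$ is then at most

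$$2K^3\Pr\bigl[(U^j_0,U^j_t,U^j_{t'})=(\mathbf a,\mathbf b,\mathbf c)\bigr]$$

if $x\in B(\mathbf b,\mathbf c)$, and is 0 otherwise. Summing over the tuples and averaging over $x$, the probability that $(j,t,t')$ is the first bad triple is at most

$$2K^3\;\mathrm E\!\left[\frac{|B(U^j_t,U^j_{t'})|}{|X|}\right].$$

There are at most $2^{2pM}$ pairs $(\mathbf b,\mathbf c)$. If $|B(\mathbf b,\mathbf c)|\ge K/\eta$ then, by Lemma 1, the second condition has probability at most $3(2/K)^q$; hence so does the event $(U^j_t,U^j_{t'})=(\mathbf b,\mathbf c)$. The expectation is thus at most $K/(\eta|X|)+3\cdot2^{2pM}(2/K)^q$. Summing over the triples and adding the average of (4) completes the proof. □

Before returning to compression, we note what this says about parities. A sample for $x\in\{0,1\}^N$ is a pair $(a,\,a\cdot x\bmod2)$ with $a$ uniform in $\{0,1\}^N$.

**Corollary 1.** *Suppose a possibly randomized algorithm makes $p$ passes, in the same order, over at most $2^{N/16}$ samples for a uniformly chosen $x$, using $M\ge1$ bits of memory. If $pM\le N^2/200$, then its final state names $x$ with probability $2^{-\Omega(N)}$.*

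*Proof.* Fix the random bits. The densities $f_x(a,e)=1+(-1)^{e+a\cdot x}$ on $\{0,1\}^N\times\{0,1\}$ are pairwise uncorrelated. Take $\beta=1$, $\eta=2^{-N/4}$, $K=2^{N/8}$ and $q=N/8$, so that (1) holds for large $N$. Let $G_x$ be the event that the final state names $x$. These events are disjoint, so Theorem 2 bounds the probability of success by

$$2^{-7N/8}+2p\,2^{-N/8}+6p\,2^{\,N^2/100-N^2/64+5N/8},$$

and $p\le N^2$. □

Kearns et al. [13] observed that small probabilistic automata can generate noisy parities, but parities fall short of Theorem 1 in two ways. First, a parity stored in $k$ states has only $O(k)$ secret bits, whereas a table has $\Theta(k\log k)$. We use secret permutations instead. (Giapitzakis, Fountoulakis, Nichani and Lee [10] also used representations of the symmetric group to obtain nearly uncorrelated automata.) Second, a label with bias $\beta$ saves only $\Theta(\beta^2)$ bits, whereas Theorem 2 gains only a factor of $1/\beta$. We therefore have the source *avoid* a secret $\Theta(\beta)$-fraction of the words. This keeps the density below $2^\beta$ and saves $\Theta(\beta)$ bits per word.

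We need one published result. Kassabov [12] proved that the symmetric groups $\mathrm{Sym}(w)$ have generating sets of bounded size whose Cayley graphs have expansion bounded away from 0. Add the generators' inverses, and pad with copies of the identity until they make up at least half the list and its length is a power of 2. By Cheeger's inequality (see, e.g., [11]), the resulting random walk has a constant spectral gap. Every irreducible representation occurs in the regular one, so taking a constant number of steps gives the following.

> There is a constant $b$ such that, for every $w$, there are permutations $\sigma_e\in\mathrm{Sym}(w)$, for $e\in\{0,1\}^b$, whose average in any orthogonal representation is within $1/8$, in operator norm, of the projection onto the invariant vectors.

**Lemma 2.** *Let $w$ be a sufficiently large power of 2, let $s$ and $h$ be positive integers, and let $\gamma$ be a power of 2 with $w^{-h}\le\gamma\le1$. Put $L=2bsh$ and $\delta=hw2^{-s/2}$. There are sets $D_x\subseteq\{0,1\}^L$, for $x\in X$, each recognized by a layered automaton of width at most $2^{b-1}w+1$, such that $\log|X|\ge\frac1{10}sw\log w$ and, for uniform $z$ and all $x\ne y$,*

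$$\bigl|\Pr[z\in D_x]-\gamma\bigr|\le\delta,\qquad\bigl|\Pr[z\in D_x\cap D_y]-\gamma^2\bigr|\le3\delta .$$

*Proof.* A secret is a sequence $x=(\pi_1,\ldots,\pi_s)$ of permutations of $\{1,\ldots,w\}$. Call two sequences *close* if, at more than half the indices, their permutations agree on more than $w/4$ points. A random permutation agrees with a fixed one on at least $w/4$ points with probability at most $\binom w{w/4}\frac{(3w/4)!}{w!}=1/(w/4)!$. Hence a random sequence is close to a fixed one with probability at most $2^s((w/4)!)^{-s/2}$. Let $X$ be a maximal set of sequences, no two of which are close. For large $w$,

$$\log|X|\ge\tfrac s2\log\bigl((w/4)!\bigr)-s\ge\tfrac1{10}sw\log w .$$

Choose sets $Y_1,\ldots,Y_h\subseteq\{1,\ldots,w\}$ with $\prod_i|Y_i|/w=\gamma$. The automaton for $x$ reads a word in $h$ *stages* of $2bs$ bits. In each stage it starts at the point 1 and, for $j=1,\ldots,s$, reads $b$ bits $e$ and applies $\sigma_e$, applies $\pi_j$, then reads $b$ more bits $e'$ and applies $\sigma_{e'}$. The word is in $D_x$ if stage $i$ ends in $Y_i$ for every $i$. The automaton need only remember a point and fewer than $b$ bits, or else that some stage has missed its set. This gives the stated width.

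Consider one stage, with set $Y$, and let $\theta=|Y|/w$. Let $V\subset\mathbb R^w$ be the space of vectors whose coordinates sum to 0. Let $\mathbf u$ and $\mathbf y$ be the projections onto $V$ of the indicator vectors of $\{1\}$ and $Y$, so $\|\mathbf u\|\le1$ and $\|\mathbf y\|\le\sqrt w$. If $P_x$ is the random permutation matrix applied during the stage, then the indicator of ending in $Y$ is $\theta+\xi_x$, where $\xi_x=\langle\mathbf y,P_x\mathbf u\rangle$. Since $V$ has no nonzero invariant vector,

$$|\mathrm E[\xi_x]|\le\sqrt w\,8^{-2s}\le w2^{-s/2}.$$

Now let $y=(\pi_1',\ldots,\pi_s')$ be another secret, and let $A$ be the average of $\sigma_e\otimes\sigma_e$ on $V\otimes V$. Then

$$\mathrm E[\xi_x\xi_y]=\bigl\langle\mathbf y\otimes\mathbf y,\;Q_s\cdots Q_1(\mathbf u\otimes\mathbf u)\bigr\rangle,\qquad Q_j=A(\pi_j\otimes\pi_j')A .$$

A matrix that commutes with all permutation matrices is a combination of the identity and the all-ones matrix. Hence the invariant vectors of $V\otimes V$ are the multiples of the unit vector $\iota=(w-1)^{-1/2}\sum_i\mathbf v_i\otimes\mathbf v_i$, where $(\mathbf v_i)$ is an orthonormal basis of $V$. If $\pi_j$ and $\pi_j'$ agree on $g$ points, then the trace of $\pi_j^{-1}\pi_j'$ on $V$ is $g-1$, so

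$$\langle\iota,(\pi_j\otimes\pi_j')\iota\rangle=\frac{g-1}{w-1}.$$

Replacing the two copies of $A$ in $Q_j$ by the projection onto $\iota$, one at a time, shows that $\|Q_j\|\le\frac{|g-1|}{w-1}+\frac14$. This is at most $1/2$ when $g\le w/4$, which holds for at least half the indices, and $\|Q_j\|\le1$ for the rest. Thus $|\mathrm E[\xi_x\xi_y]|\le w2^{-s/2}$.

It follows that the stage ends in $Y$ for $x$ with probability within $w2^{-s/2}$ of $\theta$, and for both $x$ and $y$ with probability within $3w2^{-s/2}$ of $\theta^2$. The stages are independent, and a product of numbers in $[0,1]$ changes by at most the sum of the changes in its factors. □

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Let $d=\lceil\log_k(pM)\rceil$ and suppose*

$$k\ge1/c,\qquad\log m\le\min(M,k^{1/3}),\qquad k\log k\log m\le pM\le cm/d .$$

*Then every randomized $p$-pass compressor with $M$ bits of memory has redundancy at least*

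$$\frac{c\,mk\log k}{d^2\,pM}.$$

*Proof.* Write $W=pM$. Taking $c$ small lets us assume that $k$ is large, that $k\le W\le m$ and that $d\le\log m$. Put

$$s=\lceil20\log m\rceil,\qquad h=4d,\qquad L=2bsh,\qquad T=\lfloor m/L\rfloor,$$

and let $w$ be the largest power of 2 with $2^bLw\le k$. Since $L\in O(\log^2m)\subseteq O(k^{2/3})$, we have $w\ge k^{1/4}$. Let $\kappa=\frac1{80}sw\log w$ and $K=2^\kappa$. Since $sw\in\Theta(k/d)$ and $sw\le k$,

$$\kappa\in\Omega\!\left(\frac{k\log k}d\right)\qquad\text{and}\qquad20\log m\le\kappa\le k\log k .$$

Let $\gamma$ be the largest power of 2 that is at most $\kappa\log m/(16W)$, and let $q=(\log m)/\gamma$. Then

$$\gamma\le\frac1{16},\qquad\frac{16W}\kappa\le q<\frac{32W}\kappa\le W\le m,\qquad\gamma\ge\frac1W\ge k^{-d}\ge w^{-h}.$$

We can therefore apply Lemma 2, obtaining sets $D_x$ with $|X|\ge K^8$. Since $hw\le m$, we have $\delta\le m^{-9}\le\gamma/2$, so $\mu_x=\Pr[z\in D_x]$ lies between $\gamma/2$ and $2\gamma$.

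Let $f_x$ be the density of the uniform distribution on the complement of $D_x$. Then $f_x\le1/(1-2\gamma)\le2^{4\gamma}$ and, for $x\ne y$,

$$\operatorname{Cov}(f_x,f_y)=\frac{\Pr[z\in D_x\cap D_y]-\mu_x\mu_y}{(1-\mu_x)(1-\mu_y)}\le\frac{5\delta}{(7/8)^2}\le m^{-7}.$$

Thus we have a $(\beta,\eta)$-family with $\beta=4\gamma$ and $\eta=m^{-7}$. Condition (1) holds because $T\le m$, $q\le m$ and $2^{\beta q}=m^4$.

Choose $x$ uniformly from $X$, draw $z_1,\ldots,z_T$ according to $\Pr_x$, and let

$$S=0^{\,m-TL}z_1\cdots z_T .$$

By the construction in Section 2, $S$ comes from a source with fewer than $L$ states for the leading zeros and at most $L(2^{b-1}w+1)$ for the words. This is at most $k$ states in all, so every possible $S$ satisfies

$$mF_k(S)\le TL+T\log(1-\mu_x)\le TL-T\gamma/2 .\tag{5}$$

Fix the compressor's random bits. We view it as a $p$-pass machine reading $z_1,\ldots,z_T$, and add to its state the number of bits it has printed, capped at $m$. This machine has at most $2^M(m+1)\le2^{3M}$ states. Let $G$ be the event that it prints at most $TL-2\kappa$ bits. Distinct inputs have distinct outputs, so $\Pr[G]\le2/K^2$.

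We apply Theorem 2 with $3M$ in place of $M$ and with $G_x=G$ for all $x$. We have $(2/K)^q\le2^{-\kappa q/2}\le2^{-8W}$ and $W\ge2\kappa$, so $2^{6W}(2/K)^q\le K^{-4}$. Also $K\ge m^{20}$. On our random string $S$, therefore, the probability of $G$ is at most

$$\frac2K+2m^3K^3\left(\frac{m^7}{K^7}+\frac3{K^4}\right)\le\frac{10m^3}K\le\frac1m .$$

Hence the expected output length is at least $TL-2\kappa-1$. This holds for every choice of the random bits, so it also holds on average over them for some particular $S$. By (5), the redundancy is at least

$$T\gamma/2-2\kappa-1 .$$

Finally, $T\ge m/(2L)$, $L\in O(d\log m)$ and $\gamma>\kappa\log m/(32W)$, so $T\gamma/2\ge c_0m\kappa/(dW)$ for an absolute constant $c_0>0$. If $c\le c_0/6$, then $W\le cm/d$ gives $T\gamma/2\ge6\kappa$. The redundancy is then at least

$$\frac{T\gamma}4\ge\frac{c_0\,m\kappa}{2dW}\in\Omega\!\left(\frac{mk\log k}{d^2W}\right).$$

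□

When $M$ is at most polynomial in $k$ and $p$ is constant, $d$ is bounded and $\log M\in O(\log k)$, so Theorems 1 and 3 match.

**Corollary 2.** *For all constants $p$ and $a$ there is a constant $c'>0$ such that, if $k\ge1/c'$, $m\le2^{k^{1/3}}$ and $k\log k\log m\le M\le\min(k^a,c'm)$, then the least redundancy of a $p$-pass compressor with $M$ bits of memory is $\Theta(mk\log k/M)$, with or without randomization.*
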